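\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
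\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{Off-Grid Point-Scatterer Recovery without Separation:\\
The Number of Receivers for Every Convex Aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many receivers are needed to recover the far field of $s$ planar point scatterers stably on a convex aperture $K$ when no separation is assumed. The answer is $s\,\nu_K(1/s)$, where $\nu_K(v)$ is the largest number of disjoint caps of $K$ with relative area $v$. This is of order $s$ for a fixed polygon and of order $s^{4/3}$ for a disk, an ellipse, or a convex sector, and every intermediate exponent occurs. Hence the nearly linear sampling rates known for separated scatterers, and for arbitrary frequencies on an interval, do not extend to arbitrary scenes on curved apertures.

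For the upper bound, we draw the receivers from an explicit density built from the fiber multiplicity of the balanced Hankel pencil. One draw recovers all scenes, with an error of at most three times the noise level. For the lower bound, we show that each cap of relative area slightly larger than $1/s$ traps a space of far fields whose dimension is proportional to $s$. This obstruction applies to every placement of the receivers and every reconstruction method. On a disk, $m$ receivers with $s\le m\le cs^{4/3}$ amplify the noise by at least $s^{-C}\exp(cs^3/m^2)$.
\end{abstract}

\noindent\textbf{Keywords.} Inverse scattering, point scatterers, limited aperture, exponential sums, sampling discretization, super-resolution, Hankel pencils, Macbeath regions

\smallskip
\noindent\textbf{MSC codes.} 35R30, 41A17, 52A10, 94A12, 94A20

\section{Introduction}\label{sec:intro}

Many imaging systems probe a scene with one incident wave and record the scattered field over a restricted range of directions. If the scene consists of $s$ point scatterers in a known plane, the Born far field is an $s$-term exponential sum on a planar frequency region $K$ determined by the aperture \cite{LLY}. A basic design question is how many receivers make a sparse array as informative as the full aperture, and how this number depends on the shape of $K$.

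For well separated scatterers, the known answers are nearly linear in $s$. They were obtained by atomic norm minimization on an interval \cite{TBSR} and by Hankel completion on rectangles \cite{ChenChi}. Li, Lu, and You \cite{LLY} extended Hankel completion to general pencils $(A,B)$ whose sum set lies in the aperture, with elliptical and sector apertures among their examples; see also \cite{HLL} for Hankel matrices on nonuniform arrays. The sample count in \cite{LLY} is $s$ times a logarithmic factor, two geometric factors, and a Vandermonde conditioning parameter $\mu_1$. It is a sufficient count, and $\mu_1$ tends to infinity when two scatterers approach each other. It therefore does not decide whether the dependence on the geometry and on the scene is intrinsic.

Without separation, the locations are not stably determined even by complete data \cite{Moitra}. The appropriate goal, studied by Chen, Kane, Price, and Song \cite{CKPS}, is then to recover the exponential sum itself on the whole observation window. On an interval, a sequence of improvements \cite{ChenPrice,SSWZ,Zhang} led to the theorem of Cai, Chen, Shao, and Wang \cite[Theorem~1.4]{CCSW}: a nearly linear number of weighted random samples preserves the $L^2$ norms of all $s$-term sums with bounded real frequencies. This is the closest earlier result to ours. The general theory of such norm discretization is surveyed in \cite{DKT}.

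Both lines of work suggest that a nearly linear number of receivers should suffice on any reasonable planar aperture. We show that this fails already for the disk, and we find the correct number for every convex aperture. The results are the following.
\begin{enumerate}
\item[(i)] The least number of receivers that permits stable recovery of all $s$-scatterer far fields on $K$ equals $s\,\nu_K(1/s)$ up to logarithmic factors, with constants independent of $K$ (Theorem~\ref{thm:main}). For the disk this is $s^{4/3}$.

\item[(ii)] An explicit random design attains this number. It satisfies a two-sided sampling inequality for all scenes simultaneously, without any separation or conditioning hypothesis (Theorem~\ref{thm:upper}).

\item[(iii)] A stable design must place a number of receivers proportional to $s$ in \emph{every} cap of relative area slightly above $1/s$ (Theorem~\ref{thm:trap}). On the disk, undersampling causes exponential instability. The lower bound also holds for random designs that are only required to recover each fixed scene with high probability (Corollaries~\ref{cor:disk} and~\ref{cor:random}).
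\end{enumerate}
These statements concern the number of measurements. Our estimator is a nonconvex fit, and we do not claim a polynomial-time algorithm for it.

\paragraph{Notation and organization}
We write $|A|$ for the area of a planar set or the length of an interval, $\#A$ for cardinality, and $\one_A$ for an indicator. The closed disk with center $p$ and radius $r$ is $\B(p,r)$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line, whereas $c_1,C_1,\ldots$ are fixed when they name the constants of a statement. The relation $f\asymp g$ means $cg\le f\le Cg$.

Section~\ref{sec:model} formulates the problem, Section~\ref{sec:design} describes the receiver design, and Section~\ref{sec:theory} contains the results and examples. Section~\ref{sec:conclusion} lists remaining questions. All proofs are given in the appendix.

\section{Born data model and the recovery problem}\label{sec:model}

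\subsection{Planar scenes without separation}

We use the model of \cite[Section~2]{LLY}. At wave number $\omega$, a receiver in the direction $\hat r$ measures the far field at the transverse frequency $q=\omega(\hat r_1,\hat r_2)$. The accessible frequencies form the aperture $K\subset\R^2$, which we assume to be compact and convex with nonempty interior. A circular cone of directions about the normal gives a disk. The scatterers lie in a compact field of view $\calF\subset\R^2$ with nonempty interior. The far fields of at most $s$ scatterers form the set
\begin{equation}\label{eq:class}
 \Sigma_s=\Bigl\{F(q)=\sum_{j=1}^s \xi_j\exp(-\ii q\cdot t_j):\ \xi_j\in\C,\ t_j\in\calF\Bigr\}.
\end{equation}
No condition is imposed on the distances between the $t_j$ or on the amplitudes. Throughout, $s\ge2$ and
\[
 N=\max\{N_0,2s,L\},\qquad
 L=\max\{|(q-q')\cdot(t-t')|:\ q,q'\in K,\ t,t'\in\calF\},
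\]
where $N_0$ is a sufficiently large numerical constant. The space--bandwidth product $L$ will enter only through $\log N$.

\subsection{Stable receiver sets}

Errors are measured on the whole aperture, in the norm $\|F\|_K^2=|K|^{-1}\int_K|F|^2$.

\begin{definition}\label{def:stable}
A finite set $\Omega\subset K$ is $(s,\kappa)$-stable if there is a decoder $\calD:\C^\Omega\times[0,\infty)\to L^2(K)$ such that, for all $F\in\Sigma_s$, $y\in\C^\Omega$, and $\eps\ge0$,
\begin{equation}\label{eq:stable}
 \max_{q\in\Omega}|y_q-F(q)|\le\eps
 \quad\Longrightarrow\quad
 \|\calD(y,\eps)-F\|_K\le\kappa\eps.
\end{equation}
The least cardinality of such a set is denoted by $m_K(s,\kappa)$.
\end{definition}

The receivers may be placed anywhere in $K$, and the decoder is arbitrary. Applying \eqref{eq:stable} to $F$ and $-F$ with $y=0$ gives the necessary condition
\begin{equation}\label{eq:necessary}
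 \|F\|_K\le\kappa\max_{q\in\Omega}|F(q)|,\qquad F\in\Sigma_s.
\end{equation}
This condition says only that a scene with a strong far field can be told apart from the empty scene.

\section{Receiver design from Hankel fiber multiplicities}\label{sec:design}

\subsection{The sampling density}

A pair of sets with $A+B\subset K$ defines the Hankel kernel $F(\alpha+\beta)$ on $A\times B$, which has rank at most $s$. This is the continuous form of an aperture-admissible pencil in \cite{LLY}. By convexity, the balanced pencil $A=B=K/2$ generates the whole aperture. Its fiber over $q$ is $A\cap(q-B)$, and the fiber multiplicity, normalized by $|A|$, is
\[
 w(q)=\frac{|K\cap(2q-K)|}{|K|}.
\]
For $q$ in the interior of $K$, we set
\begin{equation}\label{eq:rho}
 \rho(q)=\min\Bigl\{\frac{s}{w(q)},\Bigl(\frac{s^2}{w(q)}\Bigr)^{2/3}\Bigr\},
 \qquad K_N=\{w\ge N^{-10}\},
 \qquad Z=\frac1{|K|}\int_{K_N}\rho.
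\end{equation}
The first branch is active where $w\ge1/s$, and it reflects only the Hankel rank. The second branch uses the fact that the locations $t_j$ are real. On the unit disk, with $d=1-|q|$, we have $w\asymp d^{3/2}$ and $\rho\asymp\min\{sd^{-3/2},s^{4/3}d^{-1}\}$. The two branches meet at distance about $s^{-2/3}$ from the rim.

\subsection{Sampling and parameter estimation}

For receivers $\Omega=\{q_1,\ldots,q_m\}\subset K_N$, define the weighted sample norm
\[
 \|G\|_\Omega^2=\frac Zm\sum_{k=1}^m\frac{|G(q_k)|^2}{\rho(q_k)}.
\]
Algorithm~\ref{alg:fit} draws the receivers and returns any scene consistent with the data.

\begin{algorithm}[ht]
\small
\caption{Fiber-weighted sampling and fitting}\label{alg:fit}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, $\calF$, $s$, a budget $m$, and a noise level $\eps$.
\State Draw $q_1,\ldots,q_m$ independently with density $\one_{K_N}\rho/(Z|K|)$.
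\State Observe $y=F|_\Omega+e$, where $\|e\|_\Omega\le\eps$.
\State \textbf{Output:} any $\widehat F\in\Sigma_s$ with $\|\widehat F-y\|_\Omega\le\eps$, together with its locations and amplitudes.
\end{algorithmic}
\end{algorithm}

\section{Aperture-dependent recovery theory}\label{sec:theory}

We first introduce the geometric parameter, then state matching upper and lower bounds, and finally evaluate the parameter for representative apertures.

\subsection{The recovery parameter}

A \emph{cap} is a nonempty intersection $\calC$ of $K$ with an open half-plane. Its \emph{relative depth} is its width divided by the width of $K$, both measured perpendicularly to the cutting line.

\begin{definition}
For $0<v\le1$, let $\nu_K(v)$ be the largest number of pairwise disjoint caps of $K$, each of area at least $v|K|$.
\end{definition}

This number is affine invariant and nonincreasing in $v$. The next proposition is an elementary planar counterpart of the cap covering theorem of B\'ar\'any and Larman \cite{BL}.

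\begin{proposition}\label{prop:geometry}
For $0<\theta,v\le1$, we have
\[
 \nu_K(\theta v)\le C\theta^{-1/3}\nu_K(v),
 \qquad
 |\{q\in K:w(q)\le v\}|\le Cv\,\nu_K(v)\log(\ee/v)\,|K|.
\]
Consequently, $\nu_K(1/s)\le Cs^{1/3}$ and $Z\le Cs\,\nu_K(1/s)\log^2N$.
\end{proposition}

\subsection{Recovery guarantees and matching lower bounds}

\begin{theorem}[Number of receivers]\label{thm:main}
For every convex aperture $K$, every field of view $\calF$, and all $s\ge2$ and $\kappa\ge3$,
\begin{equation}\label{eq:main}
 c\,\frac{s\,\nu_K(1/s)}{\log^{1/3}(s\kappa)}
 \ \le\ m_K(s,\kappa)\ \le\
 C\,s\,\nu_K(1/s)\log^{11}N.
\end{equation}
\end{theorem}

In particular, allowing polynomial noise amplification saves at most logarithmic factors. The upper bound is attained by the design of Section~\ref{sec:design}.

\begin{theorem}[Uniform stable recovery]\label{thm:upper}
There is a numerical constant $C_1$ such that, if $m\ge C_1s\,\nu_K(1/s)\log^{11}N$, then, with probability at least $1-N^{-10}$, the receivers of Algorithm~\ref{alg:fit} satisfy
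\begin{equation}\label{eq:mz}
 \tfrac34\|G\|_K^2\le\|G\|_\Omega^2\le\tfrac54\|G\|_K^2
 \qquad\text{for all }G\in\Sigma_{2s}.
\end{equation}
On this event, $\|\widehat F-F\|_K\le3\eps$ for every $F\in\Sigma_s$ and every admissible noise vector. If $\eps=0$, the scene is recovered exactly.
\end{theorem}

\begin{remark}[Localization and several windows]
Complete data on $K$ with noise of norm $\eps$ cannot distinguish two scenes whose far fields differ by at most $2\eps$. Algorithm~\ref{alg:fit} returns a scene whose far field is within $3\eps$ of the true one. Thus every full-aperture stability estimate for the locations, separated or clustered, transfers to the sparse array. If the aperture is a union of disjoint convex windows, one may sample each window separately and add the inequalities \eqref{eq:mz}, weighted by area.
\end{remark}

The lower bound rests on the following construction.

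\begin{theorem}[Trapped far fields]\label{thm:trap}
There are numerical constants $c_2\le1\le C_2$ with the following property. Let $\calC$ be a cap of relative depth $\tau$ with $|\calC|\ge C_2|K|/s$. Then there is a linear space $X\subset\Sigma_s$ with $c_2s\le\dim X\le s$ such that
\begin{equation}\label{eq:trap}
 \sup_{K\setminus\calC}|F|\le s^{C_2}\ee^{-c_2\tau s}\,\|F\|_K,
 \qquad F\in X.
\end{equation}
All elements of $X$ are generated by one set of at most $s$ locations, which can be taken inside an arbitrarily small disk.
\end{theorem}

\begin{corollary}[Exponential instability]\label{cor:disk}
Let $K$ be a disk or an ellipse, and let $s\le m\le cs^{4/3}$. If some set of at most $m$ receivers is $(s,\kappa)$-stable, then
\[
 \kappa\ge s^{-C}\exp(cs^3/m^2).
\]
In particular, $m_K(s,\kappa)\ge cs^{4/3}$ whenever $\kappa\le\exp(s^{1/3})$.
\end{corollary}

The guarantees of \cite{ChenChi,LLY} hold with high probability for each fixed scene. This weaker requirement does not avoid the obstruction.

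\begin{corollary}[Random designs]\label{cor:random}
Let $\kappa\ge3$ and $s\ge C\log(s\kappa)$. Let $\Omega$ be a random set of at most $cs\,\nu_K(1/s)/\log^{1/3}(s\kappa)$ receivers, drawn independently of the scene. For every decoder depending measurably on $\Omega$ and the data, there are a fixed $F\in\Sigma_s$ and $\eps>0$ such that, with probability at least $1/4$, implication \eqref{eq:stable} fails for some $y$.
\end{corollary}

The scenes in Theorem~\ref{thm:trap} are tight clusters with strongly canceling amplitudes. Their parameter $\mu_1$ is very large, so there is no conflict with \cite{LLY}. They show that, on a curved aperture, no choice of pencil or algorithm gives stable recovery at a nearly linear rate without a hypothesis on the scene.

We indicate informally why the critical area is $1/s$. Let $V$ be spanned by $s$ exponentials. Up to logarithms, Lemma~\ref{lem:spectral} says that all but $s/\vartheta$ dimensions of $V$ have their spectrum in a set of area $(\vartheta s)^2$. A region of relative area $v\le1/s$ can then carry at most about $\min_\vartheta[(\vartheta s)^2v+s/\vartheta]\asymp s(sv)^{1/3}$ dimensions. This is the second branch of \eqref{eq:rho}, and it falls below $s$ precisely when $v<1/s$. Conversely, a cluster of $s$ scatterers can imitate evanescent waves whose complex frequencies lie on an analytic curve. We choose a rapidly winding curve, so that a fixed proportion of $s$ such waves remain independent inside one cap.

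\subsection{Verifiable geometry and examples}

\begin{example}
In each case, Theorem~\ref{thm:main} gives the stated number of receivers up to logarithmic factors.

\emph{(i) Ellipses and sectors.} Dividing a circular arc into $k$ equal parts gives $k$ disjoint caps with area of order $k^{-3}$. Together with Proposition~\ref{prop:geometry}, this shows that $\nu_K(1/s)$ has order $s^{1/3}$ for an ellipse and for a fixed convex sector. Both shapes in \cite[Section~5.1]{LLY} thus require $s^{4/3}$ receivers, and no convex aperture requires more.

\emph{(ii) Polygons.} Every cap of a polygon contains a vertex, so $\nu_K\le n$ for an $n$-gon. In the regular $n$-gon, chords spanning $\lfloor n/k\rfloor\ge2$ sides cut off $k$ disjoint caps of relative area at least $ck^{-3}$. The number of receivers for the regular $n$-gon is therefore $s\min\{n,s^{1/3}\}$.

\emph{(iii) Intermediate exponents.} Fix $\alpha>0$, and let $K$ be the convex hull of $0$ and the points $p_k=(k^{-\alpha},k^{-2\alpha})$, $k\ge1$. Put $n=\lceil s^{1/(3\alpha+3)}\rceil$, and let constants depend on $\alpha$. The triangle $p_{k-1}p_kp_{k+1}$ has area of order $k^{-3\alpha-3}$, so $\nu_K(1/s)\ge cn$. A cap containing none of $0,p_1,\ldots,p_n$ lies in the segment cut off by $[0,p_n]$, whose area is at most $Cn^{-3\alpha}$. By Proposition~\ref{prop:geometry}, this segment holds at most $C(sn^{-3\alpha})^{1/3}\le Cn$ of the caps. The number of receivers is $s^{1+1/(3\alpha+3)}$, and the exponent ranges over $(1,4/3)$.
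\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For arbitrary planar scenes, the cost of stable recovery on a convex aperture is governed by one affine invariant, the number of disjoint caps of relative area $1/s$. Curvature of the boundary changes the exponent from $1$ to $4/3$, and the fiber multiplicity of the balanced pencil prescribes where the receivers should go. We have not optimized the power of $\log N$. A polynomial-time decoder with the guarantee of Theorem~\ref{thm:upper}, and matching bounds for nonconvex apertures, are not addressed here.

\appendix

\section{Proofs}

An invertible affine change of $q$, with the dual linear change of $t$, preserves all quantities in the statements. A translation of $\calF$ multiplies all far fields by one unimodular function. By John's theorem, we may therefore assume
\begin{equation}\label{eq:john}
 \B(0,1)\subset K\subset\B(0,2),\qquad 0\in\operatorname{int}\calF.
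\end{equation}
We write $e_\lambda(q)=\ee^{\ii\lambda\cdot q}$ and $\ell=\log N$. The frequencies $\lambda=-t$ occurring in \eqref{eq:class} satisfy $|\lambda|\le N$. We use without comment that $N$ is large.

For $p\in\B(0,2)$, choose a unit vector $e$ with $p=-|p|e$, and put $u_{1,2}=(|p|+\frac14)e\pm\frac14e^\perp$. Then $|u_k|\le3$ and $|\det(u_1,u_2)|\ge1/8$. If $|q-p|\le1/2$, then $q+u_k\in\B(0,1)$. Convexity gives
\begin{equation}\label{eq:inward}
 q+a_1u_1+a_2u_2\in K
 \qquad\text{for } q\in K\cap\B(p,\tfrac12),\quad 0\le a_1,a_2\le\tfrac12.
\end{equation}

The unitary Fourier transform is denoted by $\widehat g$. If $g=\int a(\xi)e_\xi\,\mathrm d\xi$, its Wiener norm is $\|g\|_{\mathbb A}=\int|a|$. Plancherel's theorem gives
\begin{equation}\label{eq:wiener}
 \|g_1*g_2\|_{\mathbb A}\le\|g_1\|_{L^2}\|g_2\|_{L^2}.
\end{equation}
Finally, $M(q)=(K-q)\cap(q-K)$ is the centered Macbeath region of $q$. It is convex and symmetric, lies in $\B(0,2)$, and has area $w(q)|K|$. We put $K'=\{w\ge N^{-11}\}$.

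\subsection{Technical lemmas}

The proofs of these lemmas are deferred to Section~\ref{subsec:lemmaproofs}. The first seven serve the upper bound.

\begin{lemma}\label{lem:classical}
Let $f$ be a sum of at most $k$ exponentials with real frequencies. Then
\begin{equation}\label{eq:nikolskii}
 \sup_K|f|\le Ck^2\|f\|_K,
 \qquad
 \|f\|_{L^2(\B(0,1))}\le C^k\|f\|_{L^2(\B(0,1/16))}.
\end{equation}
If $f\in\Sigma_{2s}$, then also $\sup_K|\nabla f|\le CN^5\|f\|_K$.
\end{lemma}

\begin{lemma}\label{lem:cells}
If $q'\in q+\frac12M(q)$, then $w(q)/4\le w(q')\le9w(q)/4$. There are at most $CN^{11}$ points $p_i\in K'$ and a partition of $K'$ into cells $Q_i\subset p_i+\frac1{100}M_i$, where $M_i=M(p_i)$, such that each point belongs to at most $C$ of the sets $p_i+\frac12M_i$.
\end{lemma}

\begin{lemma}\label{lem:spectral}
Let $V$ be spanned by at most $2s$ exponentials with real frequencies, and let $\vartheta\ge100\ell$. There are $r\in[\frac14,\frac12]$, a basis $(\phi_j)$ of $V$ orthonormal in $L^2(rK)$, and a union $D$ of disks, with radii at least $\vartheta$ and summing to at most $6\vartheta s$, such that
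\[
 \sum_j\int_{\R^2\setminus D}\bigl|\widehat{\one_{rK}\phi_j}\bigr|^2\le\frac{Cs}{\vartheta}.
\]
\end{lemma}

\begin{lemma}\label{lem:filter}
Consider finitely many intervals $[x_k-R_k,x_k+R_k]$ with $R_k\ge100\ell$ and $R=\sum_kR_k\le N^6$. There is $\varphi\in L^2[0,\frac18]$ with $\|\varphi\|_{L^2}^2\le C\ell R$ such that $\Phi(x)=\int\varphi(a)\ee^{\ii ax}\,\mathrm da$ satisfies $|\Phi|\le3$ on $\R$ and $|1-\Phi|\le N^{-7}$ on these intervals.
\end{lemma}

\begin{lemma}\label{lem:decomposition}
There are a family $\calU$ of at most $CN^{11}$ subsets of $K'$, covering each point at most twice, and numbers $\rho_U$ with $\rho\asymp\rho_U$ on $U$, such that every $f\in\Sigma_{2s}$ with $\|f\|_K\le1$ has a representation
\[
 f=\sum_{U\in\calU}\sqrt{\rho_U}\,\one_Ug_U\quad\text{on }K',
 \qquad
 \sum_{U\in\calU}\|g_U\|_{\mathbb A}^2\le C\ell^5.
\]
\end{lemma}

\begin{lemma}\label{lem:entropy}
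Let $\mathcal B=\{f\in\Sigma_{2s}:\|f\|_K\le1\}$ and $\|f\|_\rho=\sup_{K_N}|f|/\sqrt\rho$. Then $\|f\|_\rho^2\le C\ell^5$ on $\mathcal B$. For every $u\ge N^{-2}$, the set $\mathcal B$ has a $u$-net for $\|\cdot\|_\rho$ with at most $\exp(C\ell^7/u^2)$ elements.
\end{lemma}

\begin{lemma}\label{lem:chaining}
Let $1\le R\le N^3$, and let $\mathcal G$ be a class of functions on a probability space with $\E|g|^2\le1$ and $\sup|g|^2\le R$. Suppose that, for every $u\ge10^{-4}$, it has a $u$-net for the uniform norm with at most $\exp(R/u^2)$ elements. Let $\E_m$ be the average over $m\ge CR\ell^2$ independent samples. With probability at least $1-N^{-10}$, we have $\bigl|\E_m|g|^2-\E|g|^2\bigr|\le1/5$ for all $g\in\mathcal G$.
\end{lemma}

The last three lemmas serve the lower bound. Fix $0<h\le1/10$ and $a\ge1/h$, write $q=(x,y)$, and define, for $z\in\C$,
\begin{equation}\label{eq:curve}
 \mu(z)=a(1+z^2),\qquad
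 \sigma(z)=5\mu(z)+a(\ee^{\ii z/h}-\ee^{-1/h}),\qquad
 E_z(x,y)=\ee^{-\sigma(z)x+\ii\mu(z)y}.
\end{equation}
Both $\mu$ and $\sigma$ vanish at $z=\ii$. For real $z\in[\frac14,\frac12]$, the wave $E_z$ is evanescent:
\begin{equation}\label{eq:evanescent}
 \Re\sigma(z)\ge a,\qquad|\sigma(z)|\le9a,\qquad a\le\mu(z)\le2a.
\end{equation}
Let $\mathcal P_n$ be the span of the functions $\partial_z^kE_z|_{z=\ii}$, $0\le k<n$.

\begin{lemma}\label{lem:coalesce}
There are spaces $V_\delta$, each spanned by at most $2n$ exponentials whose real frequencies tend to $0$ as $\delta\to0$, such that the distance from any $P\in\mathcal P_n$ to $V_\delta$, in the uniform norm on any fixed compact set, tends to $0$.
\end{lemma}

\begin{lemma}\label{lem:approx}
If $n\ge240a$ and $z\in[\frac14,\frac12]$, there is $P_z\in\mathcal P_n$ with
\[
 |E_z-P_z|\le Ca\exp(120ah-nh/6)\qquad\text{on }[0,4]\times[-2,2].
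\]
\end{lemma}

\begin{lemma}\label{lem:independence}
Put $p=\lceil ah\rceil$, and consider the nodes $z_j=2\pi hj/p$, $j\in\mathbb Z$, that lie in $[\frac14,\frac12]$. Their number is between $a/(8\pi)-1$ and $a$. Let $0\le x_0\le5h$, and let $J$ be a bounded interval with $|J|\ge4/(ah)$. If $f=\sum_jb_jE_{z_j}$ with $\sum_j|b_j|^2=1$, then
\[
 |f(q)|\ge a^{-C_*}\ee^{-C_*ah}
\]
at some $q\in\R^2$ within distance $h$ of $\{x_0\}\times J$. Here $C_*$ is a numerical constant.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:geometry}}
\begin{proof}
Under \eqref{eq:john}, disjoint caps meet $\partial K$ in disjoint open arcs. Their lengths $l_k$ and turning angles $\psi_k$ satisfy $\sum l_k\le4\pi$ and $\sum\psi_k\le2\pi$. The $k$th cap has area at most $l_k^2\psi_k$. Indeed, it lies in a disk of radius $l_k/2$, and if $\psi_k<1$, it lies within distance $l_k\psi_k$ of its cutting line. H\"older's inequality gives $\sum_k(l_k^2\psi_k)^{1/3}\le C$. Hence, for every convex body,
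\begin{equation}\label{eq:affine}
 \nu_K(\theta)\le C\theta^{-1/3}.
\end{equation}
Both displayed claims follow for $v\ge1/4$, so assume $v<1/4$.

Going once around $\partial K$, cut off consecutive segments of area $v|K|$ by chords, the last segment being possibly smaller. The chords bound an inscribed polygon $P$ with $n\le\nu_K(v)+1$ vertices. In a disjoint family of caps of area at least $\theta v|K|$, at most $n$ contain a vertex. Each remaining cap misses $P$, so it is a cap of one segment, with relative area at least $\theta$. Applying \eqref{eq:affine} to the segments proves the first claim.

Next, divide $P$ into at most $n$ triangles. Let $q$ have barycentric coordinates $b_1,b_2\le b_3$ in such a triangle $T$. Varying $b_1$ and $b_2$ by at most half their values stays inside $T$, so $w(q)|K|\ge2|T|b_1b_2$. Integration gives $|T\cap\{w\le v\}|\le Cv\log(\ee/v)|K|$. Adding the triangles and the segments proves the second claim.

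Finally, for dyadic $v\in[N^{-10},1]$, the layer $\{v/2<w\le v\}$ contributes at most
\[
 C\ell\,s\min\{1,(sv)^{1/3}\}\,\nu_K(v)\le C\ell\,s\,\nu_K(1/s)
\]
to $Z$. We used monotonicity for $v\ge1/s$ and the first claim for $v<1/s$. There are at most $C\ell$ layers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
If $q\in(1-\delta)K$, then $M(q)\supset\B(0,\delta)$ and $w(q)\ge\delta^2/4$. Thus $|K\setminus K_N|\le CN^{-5}$, and \eqref{eq:nikolskii} gives $\int_{K\setminus K_N}|f|^2\le C/N$ for $f\in\mathcal B$.

Equip $K_N$ with the sampling distribution, and let $\mathcal G=\{f\sqrt{Z/\rho}:f\in\mathcal B\}$. For these functions, $\E|g|^2=|K|^{-1}\int_{K_N}|f|^2$. Since $\rho\ge s$, Proposition~\ref{prop:geometry} gives $1\le Z\le N^2$. Lemma~\ref{lem:entropy}, used at scale $u/\sqrt Z$, verifies the hypotheses of Lemma~\ref{lem:chaining} with $R=CZ\ell^7$. The required sample size is $CZ\ell^9\le Cs\,\nu_K(1/s)\ell^{11}$. On the resulting event,
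\[
 \bigl|\|f\|_\Omega^2-\|f\|_K^2\bigr|\le\tfrac15+C/N\le\tfrac14,\qquad f\in\mathcal B,
\]
and \eqref{eq:mz} follows by homogeneity.

The true far field is feasible in Algorithm~\ref{alg:fit}. Any output satisfies $\widehat F-F\in\Sigma_{2s}$ and $\|\widehat F-F\|_\Omega\le2\eps$, so $\|\widehat F-F\|_K\le4\eps/\sqrt3\le3\eps$. For $\eps=0$, linear independence of distinct exponentials on $K$ identifies the scene.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}
\begin{proof}
Apply a rigid motion to \eqref{eq:john} so that $K\subset[0,4]\times[-2,2]$, $\min_Kx=0$, and $K\cap\{x<T\}$ is contained in $\calC$ and has the same area, where $2\tau\le T\le4$. Let $o$ be the center of the inscribed unit disk. With $C_*$ from Lemma~\ref{lem:independence}, set
\[
 \Theta=C_*+40,\qquad h=T/\Theta,\qquad n=\lfloor s/2\rfloor,\qquad a=\frac{n}{6(\Theta+120)}.
\]
Then $h\le1/10$, $n\ge240a$, $a\asymp s$, and $ah\ge c\tau s$.

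A homothety of ratio $1/\Theta$ about a point of $K\cap\{x=0\}$ shows that $|K\cap\{x<h\}|\ge\pi C_2/(s\Theta^2)$. This set therefore contains a vertical chord of length at least $\pi C_2/(s\Theta^2h)$. Shrink the chord toward $o$ by the factor $1-h$. We obtain a segment $\{x_0\}\times J$ with $x_0\le5h$ and $|J|\ge C_2/(s\Theta^2h)$, whose closed $h$-neighborhood lies in $K$. For $C_2$ large, we have $ah|J|\ge4$. Since $|J|\le4$, also $ah\ge1$. Lemmas~\ref{lem:coalesce}--\ref{lem:independence} thus apply. The hypothesis forces $s\ge C_2$, so the number of nodes $z_j$ is at least $cs$.

By Lemmas~\ref{lem:coalesce} and~\ref{lem:approx}, for every small $\delta$ there are $G_j\in V_\delta\subset\Sigma_s$ with $\sup_K|G_j-E_{z_j}|\le Ca\ee^{-\Theta ah}$. For a unit vector $b$, put $F_b=\sum_jb_jG_j$. By \eqref{eq:evanescent}, $|E_{z_j}|\le\ee^{-\Theta ah}$ on $\{x\ge T\}$. Together with Lemma~\ref{lem:independence}, this gives, for a numerical constant $C'$,
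\[
 \sup_{K\setminus\calC}|F_b|\le C's^2\ee^{-\Theta ah},
 \qquad
 \sup_K|F_b|\ge s^{-C_*}\ee^{-C_*ah}-C's^2\ee^{-\Theta ah}.
\]
Let $\gamma=2C's^{C_*+2}\ee^{-ah}$. If $\gamma\le1$, then $\sup_K|F_b|\ge\frac12s^{-C_*}\ee^{-C_*ah}$. Hence the $G_j$ are linearly independent, and their span $X$ satisfies
\[
 \sup_{K\setminus\calC}|F|\le\gamma\sup_K|F|,\qquad F\in X.
\]
If $\gamma>1$, this inequality holds trivially, with $X$ generated by any $s$ distinct locations in a small disk. In both cases, \eqref{eq:nikolskii} and $ah\ge c\tau s$ give \eqref{eq:trap}, after enlarging $C_2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a set $\Omega$ satisfying \eqref{eq:mz}. Applying \eqref{eq:mz} to one exponential shows that the weights in $\|\cdot\|_\Omega^2$ sum to at most $5/4$. Let the decoder return any $\widehat F\in\Sigma_s$ with $\max_\Omega|\widehat F-y|\le\eps$, if one exists. Then $\|\widehat F-F\|_K^2\le\frac43\cdot\frac54(2\eps)^2\le9\eps^2$. This proves the upper bound.

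For the lower bound, put $v=C_3\log(s\kappa)/s$. Choose $C_3$ so large that $v\ge C_2/s$ and
\begin{equation}\label{eq:eps0}
 \eps_0:=s^{C_2}\ee^{-c_2sv/6}<\frac1{2\kappa\sqrt s}.
\end{equation}
Suppose that $v\le1$. By \eqref{eq:john}, a cap of area at least $v|K|$ has relative depth at least $\pi v/16\ge v/6$. If it contains fewer than $c_2s$ receivers, its space $X$ contains an $F$ with $\|F\|_K=1$ that vanishes at all of them. Then $\max_\Omega|F|\le\eps_0$, contrary to \eqref{eq:necessary}. By Proposition~\ref{prop:geometry}, every stable set therefore satisfies
\begin{equation}\label{eq:count}
 \#\Omega\ge c_2s\,\nu_K(v)\ge cs\,(sv)^{-1/3}\nu_K(1/s).
\end{equation}
If $v>1$, then $\nu_K(1/s)\le Cs^{1/3}\le C\log^{1/3}(s\kappa)$. It suffices to note that \eqref{eq:necessary} forces $\#\Omega\ge s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disk}]
By affine invariance, $K$ is a disk. Divide its boundary into $k=\lfloor m/(c_2s)\rfloor+2\le Cm/s$ equal arcs. The corresponding caps have relative depth $\sin^2(\pi/(2k))\ge k^{-2}$ and relative area at least $ck^{-3}$. This area is at least $C_2/s$ if $m/s^{4/3}$ is small enough. One cap contains fewer than $c_2s$ receivers. As above, \eqref{eq:trap} and \eqref{eq:necessary} give $\kappa\ge s^{-C_2}\exp(c_2s/k^2)$. The resulting bound $s^{-C}\exp(cs^3/m^2)$ exceeds $\exp(s^{1/3})$ when $m/s^{4/3}$ is small enough. Since a stable set has at least $s$ points, the last assertion follows.
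\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Take $v\le1$ and $\eps_0$ as in \eqref{eq:eps0}. By the second inequality in \eqref{eq:count}, we may assume $\#\Omega\le c_2s\,\nu_K(v)/4$. Independently of $\Omega$, choose one of $\nu_K(v)$ disjoint caps uniformly, and choose $F$ uniformly on the $\|\cdot\|_K$-unit sphere of its space $X$. Let $y$ equal $F$ at the receivers in this cap and zero elsewhere. Then $\max_\Omega|y-F|\le\eps_0$.

With probability at least $3/4$, the cap contains fewer than $c_2s$ receivers. Condition on such a cap and on $\Omega$, and take a unit vector $G\in X$ vanishing at these receivers. The reflection $F\mapsto F'$ across $G^\perp$ preserves the law of $F$ and the data $y$. On the unit sphere of $\C^d$, the squared modulus of a coordinate is below $u$ with probability at most $du$. Thus, with conditional probability at least $3/4$, we have $\|F-F'\|_K\ge s^{-1/2}>2\kappa\eps_0$. In that case the decoder fails for $F$ or for $F'$. The overall failure probability is at least $\frac12(\frac34)^2>\frac14$, and Fubini's theorem provides a fixed $F$.
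\end{proof}

\subsection{Proofs of the technical lemmas}\label{subsec:lemmaproofs}

\subsubsection{Proof of Lemma~\ref{lem:classical}}
\begin{proof}
A univariate sum $g$ of $k$ exponentials with real frequencies $\lambda_j$ satisfies
\[
 \sup_{[0,1]}|g|\le Ck\|g\|_{L^2[0,1]},
 \qquad
 \sup_{[0,1]}|g'|\le C\Bigl(k^5+\sum_j\lambda_j^2\Bigr)^{1/2}\sup_{[0,1]}|g|,
\]
and Tur\'an's inequality $|g(0)|\le(2\ee(\alpha+\beta)/\beta)^k\sup_{[\alpha,\alpha+\beta]}|g|$ for $\alpha,\beta>0$; see \cite[Theorems~2.3 and~9.1, Lemma~12.1]{Erdelyi}. Apply the first inequality in both variables on the parallelogram \eqref{eq:inward} with $p=q$. This gives the first bound in \eqref{eq:nikolskii}. The second inequality, applied along the two sides, then gives the gradient bound. Tur\'an's inequality along lines through $0$ gives $\sup_{\B(0,1)}|f|\le C^k\sup_{\B(0,1/16)}|f|$. The first bound in \eqref{eq:nikolskii}, rescaled to the small disk, completes the proof.
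\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cells}}
\begin{proof}
This is the standard packing argument for Macbeath regions \cite{ELR,BL}. If $q'=q+\theta u$ with $u\in M(q)$ and $0<\theta<1$, then
\begin{equation}\label{eq:nest}
 (1-\theta)M(q)\subset M(q')\subset(1+\theta)M(q).
\end{equation}
The first inclusion follows from convexity of $M(q)$. The second follows from $q=[q'+\theta(q-u)]/(1+\theta)$ and convexity of $K$. This proves the assertion about $w$.

Let $\theta=1/300$, and choose a maximal family $p_i\in K'$ for which the sets $p_i+\theta M_i$ are disjoint. Comparing areas bounds its size by $CN^{11}$. For $q\in K'$, the set $q+\theta M(q)$ meets some $p_i+\theta M_i$. By \eqref{eq:nest} at a common point, $(1-\theta)M(q)\subset(1+\theta)M_i$. Hence $q\in p_i+\frac{2\theta}{1-\theta}M_i\subset p_i+\frac1{100}M_i$, which yields the partition. Finally, if $q\in p_i+\frac12M_i$, then \eqref{eq:nest} shows that $p_i+\theta M_i$ lies in $q+2M(q)$ and has area at least $c|M(q)|$. By disjointness, this holds for at most $C$ indices.
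\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:spectral}}
\begin{proof}
Grouping frequencies by their local density is a classical device; see \cite{Nazarov}. A multiband approximation of a single univariate sum is given in \cite[Theorem~1.6]{CCSW}. Here we need a bound summed over a whole orthonormal basis. We obtain it from the growth of the Gram--Schmidt distances under dilation.

Let $\lambda_1,\lambda_2,\ldots$ be the distinct frequencies. Put
\[
 W_j=e_{\lambda_j}+\operatorname{span}\{e_{\lambda_k}:k<j\},
 \qquad
 d_j(r)=\min_{g\in W_j}\|g\|_{L^2(rK)}.
\]
The function $d_j$ is positive and nondecreasing. Let $n_j\ge1$ be the largest integer $n$ such that $\B(\lambda_j,100\ell n)$ contains at least $n$ frequencies. We first show that
\begin{equation}\label{eq:doubling}
 d_j(1/2)\le C^{n_j}d_j(1/8).
\end{equation}
List the frequencies by distance from $\lambda_j$, starting with $\lambda_j$. For $n>n_j$, the $n$th frequency $\lambda$ is at distance more than $100\ell n$. With $\eta=\pi(\lambda-\lambda_j)/|\lambda-\lambda_j|^2$, the operator
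\[
 g\mapsto\tfrac12\bigl(g+\ee^{-\ii\lambda_j\cdot\eta}g(\cdot+\eta)\bigr)
\]
fixes $e_{\lambda_j}$, annihilates $e_\lambda$, and multiplies every other exponential by a scalar. The lengths of all these shifts sum to at most $\pi\log(2s)/(100\ell)\le1/16$. Apply all the operators to the minimizer for $d_j(1/8)$. The result $g\in W_j$ has at most $n_j$ terms, and $\|g\|_{L^2(\B(0,1/16))}\le d_j(1/8)$ by the triangle inequality. Since $K/2\subset\B(0,1)$, \eqref{eq:nikolskii} gives \eqref{eq:doubling}.

Now fix $r\in[\frac14,\frac12]$. The minimizers divided by $d_j(r)$ form the Gram--Schmidt basis $(\phi_j)$ in $L^2(rK)$. Put $\psi_j=\one_{rK}\phi_j$ and $\delta_j=1/(\vartheta n_j)\le1/8$. For $|\eta|\le\delta_j$, let $\psi_j^\eta=\ee^{-\ii\lambda_j\cdot\eta}\psi_j(\cdot+\eta)$. Both functions have norm one in $L^2(\R^2)$. On $(r-\delta_j)K$, their average agrees with an element of $W_j/d_j(r)$. The parallelogram law gives
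\[
 \|\psi_j-\psi_j^\eta\|_{L^2}^2
 \le4\Bigl(1-\frac{d_j(r-\delta_j)^2}{d_j(r)^2}\Bigr)
 \le8\log\frac{d_j(r)}{d_j(r-\delta_j)}.
\]
The left side equals $\int|1-\ee^{\ii(\xi-\lambda_j)\cdot\eta}|^2|\widehat\psi_j(\xi)|^2\,\mathrm d\xi$. If $|\xi-\lambda_j|\ge1/\delta_j$, the mean of the first factor over $|\eta|\le\delta_j$ is at least $c$. Therefore
\begin{equation}\label{eq:tail}
 \int_{|\xi-\lambda_j|\ge\vartheta n_j}|\widehat\psi_j|^2\le C\log\frac{d_j(r)}{d_j(r-\delta_j)}.
\end{equation}
By monotonicity and \eqref{eq:doubling},
\[
 \int_{1/4}^{1/2}\log\frac{d_j(r)}{d_j(r-\delta_j)}\,\mathrm dr
 \le\delta_j\log\frac{d_j(1/2)}{d_j(1/8)}\le\frac C\vartheta.
\]
Hence, for some $r$, the sum of \eqref{eq:tail} over $j$ is at most $Cs/\vartheta$.

Finally, select disjoint disks $\B(\lambda_k,100\ell n_k)$ greedily, in decreasing order of $n_k$. The selected numbers $n_k$ sum to at most $2s$. For every $j$, some selected $k$ has $n_k\ge n_j$ and $|\lambda_j-\lambda_k|\le200\ell n_k$. Thus the union $D$ of the disks $\B(\lambda_k,3\vartheta n_k)$, over the selected $k$, contains every $\B(\lambda_j,\vartheta n_j)$.
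\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:filter}}
\begin{proof}
Put $n=\lceil10\ell\rceil$, $b=100\ell$, and
\[
 \Psi(z)=\prod_k\Bigl(\frac{z-x_k}{z-x_k+2\ii R_k}\Bigr)^n.
\]
Then $|\Psi|\le1$ for $\Im z\ge-b$, and $|\Psi|\le5^{-n/2}\le N^{-8}$ on the given intervals. Partial fractions give $1-\Psi(z)=\int_0^\infty\varphi_0(a)\ee^{\ii az}\,\mathrm da$ for $\Im z\ge-b$. Since $1-\Psi(z)=2\ii nR/z+O(z^{-2})$, closing the contour upward shows that the principal value of $\int(1-\Psi)$ over $\Im z=-b$ is $2\pi nR$. On this line, $|1-\Psi|^2\le2\Re(1-\Psi)$. Plancherel's theorem therefore gives
\[
 \int_0^\infty|\varphi_0(a)|^2\ee^{2ab}\,\mathrm da\le2nR.
\]
By Cauchy--Schwarz, $\int_{1/8}^\infty|\varphi_0|\le(nR/b)^{1/2}\ee^{-b/8}\le N^{-9}$. The restriction of $\varphi_0$ to $[0,\frac18]$ has the required properties.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:decomposition}}
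\begin{proof}
Let $V$ be spanned by the exponentials occurring in $f$. For $r\in[\frac14,\frac12]$, attach to the cell $Q_i$ the local pencil
\[
 A_i=rp_i+\tfrac1{50}M_i,\qquad B_i=(1-r)p_i+\tfrac1{100}M_i.
\]
Then $Q_i-B_i\subset A_i$, $B_i\subset(1-r)K$, $A_i+B_i\subset p_i+\frac12M_i$, and $|B_i|\asymp w(p_i)$.

We begin by averaging along Hankel fibers. This step combines the translation argument behind the pointwise bounds in \cite{BE} with the use of \eqref{eq:wiener} in adaptive filtering \cite{HJNO}. Let $A$ be a convex body and $(\phi_j)$ a basis of $V$ orthonormal in $L^2(A)$. Since $V$ is translation invariant,
\[
 f(\alpha+\beta)=\sum_j\phi_j(\alpha)\chi_j(\beta)\quad(\alpha,\beta\in\R^2),
 \qquad \sum_j|\chi_j(\beta)|^2=\|f\|_{L^2(A+\beta)}^2.
\]
Let $T$ be convolution with a compactly supported finite measure. Apply $T$ in $\alpha$, set $\alpha=q-\beta$, and average over $\beta\in B_i$. On $Q_i$, the function $Tf$ then agrees with
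\[
 G_i=|B_i|^{-1}\sum_j(\one_{A_i}T\phi_j)*(\one_{B_i}\chi_j).
\]
By \eqref{eq:wiener} and Cauchy--Schwarz,
\begin{equation}\label{eq:local}
 \|G_i\|_{\mathbb A}^2\le\frac{C}{w(p_i)}\,\|f\|_{L^2(A+B_i)}^2\sum_j\|T\phi_j\|_{L^2(A_i)}^2.
\end{equation}

\emph{Cells with $w(p_i)\ge1/s$.} Take $r=1/2$, $A=A_i$, and $T=I$. Then $\|G_i\|_{\mathbb A}^2\le C\rho(p_i)\|f\|^2_{L^2(p_i+M_i/2)}$. By bounded overlap, the sum of $\|G_i\|_{\mathbb A}^2/\rho(p_i)$ over these cells is at most $C$.

\emph{Cells with $w(p_i)<1/s$.} Divide these cells, independently of $f$, into at most $C\ell$ groups. Within a group we require $v/2\le w(p_i)<v$ and $|p_i-p|\le1/4$, for one $v\in[N^{-11},1/s]$ and one $p\in\B(0,2)$. Fix a group and put
\[
 \rho_v=(s^2/v)^{2/3},\qquad \vartheta=100\ell\,(sv)^{-1/3}\le N^4.
\]
Take $r$, $(\phi_j)$, and $D$ from Lemma~\ref{lem:spectral}, and set $A=rK$. Take $u_1,u_2$ from \eqref{eq:inward}. For $k=1,2$, the set $\{\xi\cdot u_k:\xi\in D\}$ is covered by intervals whose half-lengths are at least $\vartheta$ and sum to at most $18\vartheta s\le N^6$. Let $\varphi_k,\Phi_k$ be given by Lemma~\ref{lem:filter} for these intervals, and define
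\[
 Sg(q)=\iint\varphi_1(a_1)\varphi_2(a_2)\,g(q+a_1u_1+a_2u_2)\,\mathrm da_1\mathrm da_2,
 \qquad T=I-S.
\]
We treat $Sf$ on the whole group at once and $Tf$ cell by cell.

By \eqref{eq:inward}, $Sf=S(\one_Kf)$ on all cells of the group. Moreover, \eqref{eq:wiener} gives
\begin{equation}\label{eq:global}
 \|S(\one_Kf)\|_{\mathbb A}^2\le C\|\varphi_1\|_{L^2}^2\|\varphi_2\|_{L^2}^2\le C(\ell\vartheta s)^2\le C\ell^4\rho_v.
\end{equation}
Next, $r^{-1}A_i\subset p_i+\frac2{25}M_i\subset K\cap\B(p,\frac12)$. Thus the sets $A_i$ have bounded overlap. Since $1/8\le r/2$, \eqref{eq:inward} also gives $T\phi_j=T(\one_A\phi_j)$ on $A_i$. The Fourier multiplier of $T$ is $1-\Phi_1(\xi\cdot u_1)\Phi_2(\xi\cdot u_2)$. Its modulus is at most $10$ everywhere and at most $4N^{-7}$ on $D$. Summing over the group, we obtain
\[
 \sum_i\sum_j\|T\phi_j\|_{L^2(A_i)}^2
 \le C\sum_j\|T(\one_A\phi_j)\|_{L^2(\R^2)}^2
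 \le \frac{Cs}{\vartheta}+CsN^{-14}\le\frac{Cs}{\vartheta}.
\]
Since $A+B_i\subset K$, \eqref{eq:local} yields
\begin{equation}\label{eq:remainder}
 \sum_i\|G_i\|_{\mathbb A}^2\le\frac{Cs}{\vartheta v}\le C\rho_v.
\end{equation}

Let $\calU$ consist of all cells, with $\rho_U=\rho(p_i)$, and of the union of the cells of each group, with $\rho_U=\rho_v$. Take $g_U=G_i/\sqrt{\rho_U}$ and $g_U=S(\one_Kf)/\sqrt{\rho_U}$, respectively. Lemma~\ref{lem:cells} gives $\rho\asymp\rho_U$ on $U$. Summing \eqref{eq:global} and \eqref{eq:remainder}, divided by $\rho_v$, over the groups proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:entropy}}
\begin{proof}
The uniform bound follows from Lemma~\ref{lem:decomposition} and $\sup|g|\le\|g\|_{\mathbb A}$. For the nets we use Maurey's empirical method, as in \cite{RV}. It suffices to construct $Cu$-nets of the stated size for all $u\ge N^{-3}$.

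Let $\Lambda=K'\cap N^{-12}\mathbb Z^2$. Decompose $f\in\mathcal B$ by Lemma~\ref{lem:decomposition}, and put $a_U=\|g_U\|_{\mathbb A}$. If $a_U\le u$, replace $g_U$ by zero. Otherwise, write $g_U(q)=a_U\E\,\ee^{\ii(\xi\cdot q+\theta)}$ for a suitable random pair $(\xi,\theta)$. By Hoeffding's inequality and a union bound over $\Lambda$, some average of $k_U=\lceil C\ell a_U^2/u^2\rceil$ terms approximates $g_U$ within $u$ on $\Lambda$. On $\Lambda$, the coordinates of $\xi$ matter only modulo $2\pi N^{12}$. Rounding $\xi$, $\theta$, and $a_U$ to multiples of $N^{-4}$ adds an error of at most $u$.

In total there are at most $C\ell^6/u^2$ terms. Each is specified by $(U,k_U,a_U,\xi,\theta)$, for which there are at most $N^C$ choices. Hence there are at most $\exp(C\ell^7/u^2)$ approximants. Two functions $f,f'\in\mathcal B$ with the same approximant satisfy $|f-f'|\le Cu\sqrt\rho$ on $\Lambda$.

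For $q\in K_N$, the set $M(q)\subset\B(0,2)$ is symmetric and convex with area at least $\pi N^{-10}$, so it contains $\B(0,N^{-10}/3)$. The nearest grid point $q'$ therefore lies in $q+\frac12M(q)$. By Lemma~\ref{lem:cells}, $q'\in\Lambda$ and $\rho(q')\asymp\rho(q)$. By Lemma~\ref{lem:classical}, the values of $f$ and of $f'$ change by at most $CN^{-7}$ between $q$ and $q'$. Since $\rho\ge1$, we get $\|f-f'\|_\rho\le Cu$. Choosing one $f$ for each approximant gives the net.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:chaining}}
\begin{proof}
We use the level-set argument of \cite{BLM}. Put $\eta=1/100$ and $u_j=2^j\eta$, and let $J\le C\ell$ be the least integer with $u_J^2\ge R$. For $0\le j<J$, let
\[
 \theta_j(x)=\min\{x_+^2,u_{j+1}^2\}-\min\{x_+^2,u_j^2\}.
\]
These functions are nondecreasing, vanish for $x\le u_j$, and are bounded by $4u_j^2$. Their sum is at most $x^2$, and it is at least $x^2-\eta^2$ on $[0,\sqrt R]$. If $g_j$ is an element of the $\eta u_j$-net that approximates $g$, then
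\begin{equation}\label{eq:sandwich}
 \theta_j((1-2\eta)|g|)\le\theta_j(|g_j|-\eta u_j)\le\theta_j(|g|)
 \le\theta_j(|g_j|+\eta u_j)\le\theta_j((1+4\eta)|g|).
\end{equation}
Indeed, the first term vanishes unless $|g|\ge u_j$, and the fourth vanishes unless $|g|\ge u_j/2$.

For each variable $Y=\theta_j(|g_j|\pm\eta u_j)$, Bernstein's inequality gives
\[
 \mathbb P\bigl\{|\E_mY-\E Y|>\eta\E Y+\eta/J\bigr\}\le2\exp\bigl(-cm/(Ju_j^2)\bigr).
\]
There are at most $2\exp(R/(\eta u_j)^2)$ such variables at level $j$. Since $u_j^2\le R$ and $m\ge CR\ell^2$, a union bound excludes all these deviations with probability at least $1-N^{-10}$. Summing \eqref{eq:sandwich} over $j$ then gives
\[
 (1-\eta)(1-2\eta)^2\E|g|^2-2\eta\le\E_m|g|^2\le(1+\eta)(1+4\eta)^2\E|g|^2+2\eta,
\]
which implies the claim.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:coalesce}}
\begin{proof}
Polynomial limits of coalescing exponentials are classical \cite{dBR}; we give an explicit choice of frequencies. Write $E_{\ii+\zeta}(q)=\ee^{\ii\gamma(\zeta)\cdot q}=\sum_kP_k(q)\zeta^k$, where $\gamma:\C\to\C^2$ is entire and $\gamma(0)=0$. The real frequency $\lambda(\zeta)=\gamma(\zeta)+\overline{\gamma(\zeta)}$ satisfies
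\[
 e_{\lambda(\zeta)}(q)=\sum_{k',l\ge0}P_{k'}(q)\widetilde P_l(q)\,\zeta^{k'}\overline\zeta^{\,l},
 \qquad\widetilde P_0=1,
\]
with locally uniform convergence. Let $V_\delta$ be spanned by the $e_{\lambda(\zeta_j)}$, where $\zeta_j=\delta\ee^{\ii\pi j/n}$ and $0\le j<2n$. For $0\le k<n$, the average
\[
 \frac1{2n}\sum_j\zeta_j^{-k}e_{\lambda(\zeta_j)}\in V_\delta
\]
retains only the terms with $k'-l\equiv k\pmod{2n}$, each with the factor $\delta^{k'+l-k}$. Apart from $(k',l)=(k,0)$, all such pairs have $k'+l>k$. The average therefore tends to $P_k$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:approx}}
\begin{proof}
If $\Im z'\ge-h$ and $|z'|\le5$, then $|\ee^{\ii z'/h}|\le\ee$. Hence $\Re\sigma(z')\ge-5a(\Im z')^2\ge-25a|\Im z'|$, while $|\Im\mu(z')|\le10a|\Im z'|$. Consequently,
\begin{equation}\label{eq:growth}
 |E_{z'}|\le\exp(120a|\Im z'|)\qquad\text{on }[0,4]\times[-2,2].
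\end{equation}
Let $\Gamma$ be the boundary of the half-disk $\{|\zeta|\le4,\ \Im\zeta\ge0\}$, and put
\[
 \zeta_*=\ii(1+h),\qquad\zeta_0=z+\ii h,\qquad
 \beta(\zeta)=\ee^{-\ii\zeta}\,\frac{\zeta-\zeta_*}{\zeta+\zeta_*}.
\]
We use the identity $|\zeta+\zeta_*|^2-|\zeta-\zeta_*|^2=4(1+h)\Im\zeta$. On the real axis, $|\beta|=1$. On the arc, $|\zeta-\zeta_*|^2\ge8$, so $|\beta|^2\ge\ee^{2\Im\zeta}/(1+\Im\zeta)$. Thus $|\beta|\ge\ee^{\Im\zeta/2}$ on $\Gamma$. On the other hand, $|\zeta_0+\zeta_*|^2\le1.69$ gives
\[
 |\beta(\zeta_0)|^2\le\ee^{2h}(1-4h/1.69)\le\ee^{-h/3}.
\]
By the residue theorem,
\[
 \frac1{2\pi\ii}\int_\Gamma E_{\zeta-\ii h}\,\frac{\beta(\zeta_0)^n}{\beta(\zeta)^n}\,\frac{\mathrm d\zeta}{\zeta-\zeta_0}=E_z-P_z,
\]
where $-P_z$ is the residue at $\zeta_*$. This pole has order $n$ and $\zeta_*-\ii h=\ii$, so $P_z\in\mathcal P_n$. Since $n\ge240a$, \eqref{eq:growth} gives $|E_{\zeta-\ii h}|\,|\beta(\zeta)|^{-n}\le\ee^{120ah}$ on $\Gamma$. Finally, $|\zeta-\zeta_0|\ge h\ge1/a$ on $\Gamma$, and the bound follows.
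\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:independence}}
\begin{proof}
The count of the nodes follows from $ah\le p\le2ah$ and $a\ge10$. Write $f=\sum_{k=0}^{p-1}f_k$, where $f_k$ collects the terms with $j\equiv k\pmod p$. We separate the terms within a class along $J$, and then separate the classes along a complex line.

Within a class, the nodes differ by at least $2\pi h$. The real frequencies $\mu(z_j)$ therefore differ by at least $\pi ah\ge4\pi/|J|$. For real frequencies $\mu_j$ with gaps at least $\gamma$, the inequality of Montgomery and Vaughan \cite{MV} states that
\[
 \int_J\Bigl|\sum_j\alpha_j\ee^{\ii\mu_jy}\Bigr|^2\mathrm dy\ge\Bigl(|J|-\frac{2\pi}\gamma\Bigr)\sum_j|\alpha_j|^2.
\]
By \eqref{eq:evanescent}, $|\ee^{-\sigma(z_j)x_0}|\ge\ee^{-45ah}$. Some class carries at least $1/p$ of $\sum_j|b_j|^2$. Hence there is $y_0\in J$ with
\begin{equation}\label{eq:oneclass}
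 \max_k|f_k(x_0,y_0)|\ge(2p)^{-1/2}\ee^{-45ah}\ge\ee^{-46ah}.
\end{equation}

By \eqref{eq:curve}, the number $\sigma(z_j)-5\mu(z_j)$ depends only on the class of $j$. Thus
\[
 H(\zeta):=\exp(-a\ee^{-1/h}\zeta)\,f(x_0+\zeta,\,y_0-5\ii\zeta)
 =\sum_{k=0}^{p-1}f_k(x_0,y_0)\exp(-a\ee^{2\pi\ii k/p}\zeta).
\]
The numbers $(-a)^{-l}H^{(l)}(0)$, $0\le l<p$, form the discrete Fourier transform of the values $f_k(x_0,y_0)$. Since $l<ah$, we have $l!\le(ah)^l$. Fourier inversion and Cauchy's estimate give
\[
 \max_k|f_k(x_0,y_0)|\le\max_{l<p}a^{-l}|H^{(l)}(0)|\le\sup_{|\zeta|\le h}|H(\zeta)|.
\]
Let $\Delta_R\subset\C^2$ be the closed bidisk of radius $R$ centered at $(x_0,y_0)$. By \eqref{eq:oneclass} and \eqref{eq:evanescent},
\begin{equation}\label{eq:bidisk}
 \sup_{\Delta_{5h}}|f|\ge\ee^{-47ah},\qquad\sup_{\Delta_{10h}}|f|\le\sqrt a\,\ee^{155ah}.
\end{equation}

The two-constants theorem \cite[Section~4.3]{Ransford} provides a numerical $\theta\in(0,1)$ such that every entire function $g$ satisfies
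\[
 \sup_{|\zeta|\le5}|g|\le\Bigl(\sup_{[-1/2,1/2]}|g|\Bigr)^{\theta}\Bigl(\sup_{|\zeta|\le10}|g|\Bigr)^{1-\theta}.
\]
Let $Q$ be the real square of side $h$ centered at $(x_0,y_0)$. Applying this inequality in each variable gives
\[
 \sup_{\Delta_{5h}}|f|\le\Bigl(\sup_Q|f|\Bigr)^{\theta^2}\Bigl(\sup_{\Delta_{10h}}|f|\Bigr)^{1-\theta^2}.
\]
Together with \eqref{eq:bidisk}, this proves the lemma with $C_*=202/\theta^2$.
\end{proof}

\end{document}
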